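# Adaptive Precision Pattern Search with Simple Decrease and Irrational Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Polak and Wetter for pattern search with adaptive precision keeps the iterates on a lattice. It therefore requires rational search directions and a rational constraint matrix.

We determine when real data may be used without changing the simple decrease test. Suppose that the iterates are bounded and that, at each precision level, the moves come from a fixed locally finite set. Suppose also that, on bounded sets, each approximating cost function switches by an arbitrary rule among finitely many branches. We prove that the step size and the precision are refined infinitely often in two cases. In the first, the moves are arbitrary, and each branch is quasi-convex or definable in an o-minimal structure. In the second, the branches are lower semicontinuous, and the rational rank of the moves exceeds the dimension of their span by at most one. The second case covers every minimal positive basis.

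In both cases, all accumulation points of the refining subsequence are stationary if the cost is continuously differentiable, the evaluation error is of smaller order than the step size, and the directions conform to the linear constraints.

The rank condition is exact. For every positive spanning set in $\mathbb R^n$ of rational rank at least $n+2$, there is a $C^\infty$ approximating function on which the step size is never reduced.

**Key words:** generalized pattern search, adaptive precision, simple decrease, rational lattice, o-minimal structure, recurrence, linear constraints.

## 1 Introduction

A generalized pattern search (GPS) algorithm compares the cost at the current point with the cost at finitely many trial points. It accepts any decrease, however small, and shortens the step when it finds none. Torczon [19] proved convergence for smooth unconstrained problems, Lewis and Torczon [14] treated linear constraints, and Audet and Dennis [3] treated Lipschitz costs. Polak and Wetter [16], see also [17], allowed the cost to be replaced by discontinuous approximations whose precision grows as the step shrinks. Their main result [16, Theorems 5.8 and 5.12] states that, for a smooth cost, the accumulation points of the refining subsequence are stationary.

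All of these proofs must first show that the step is shortened infinitely often. They do so by placing the iterates on a lattice, so that a bounded region offers only finitely many candidates. This is why the directions and the constraint matrix in [16] are rational. Audet [1] showed by examples that rationality cannot simply be deleted from the hypotheses.

Later methods obtain more freedom in the directions through other safeguards. They round the trial points to finer lattices [4], use a sequence of grids [7], demand a sufficient decrease [12, 13], or exclude balls around points already visited [5]. The covering method of [2] also relies on a mesh or on sufficient decrease; see [10] for a survey. We know of no earlier result that says when the algorithm converges with irrational directions and no such safeguard.

In this paper we answer that question. We call the iterations performed at one precision level a *stage*, and we assume that the moves of a stage belong to a fixed locally finite set. The *excess* of this set is its rank over $\mathbb Q$ minus the dimension of its real span. For bounded iterates, our results are as follows.

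| Excess | The stage ends if the approximating function is | For every positive spanning set of this excess, it can fail to end for |
|---|---|---|
| $0$ (lattice; known) | arbitrary | no function |
| $1$ | piecewise lower semicontinuous | some discontinuous function |
| $2$ or more | piecewise tame or quasi-convex | some $C^\infty$ function |

Here "tame" means definable in an o-minimal structure, and "piecewise" places no restriction on the shape of the pieces. Under any of the three sufficient conditions, the conclusions of [16] hold for real directions and real constraint matrices (Theorem 5.11). The first row is the case treated in [16]. In the tame case the pattern may even rotate. This yields convergence, for smooth costs and bounded iterates, of a regular simplex method with simple decrease in every dimension (Theorem 5.9). We do not obtain explicit bounds on the number of iterations.

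The new work lies in the termination results and in the counterexamples. Once the stages are known to end, stationarity follows by the arguments of [3, 4, 16]. Our main tools are Birkhoff's recurrence argument and a theorem of Marker and Steinhorn [15]. The threshold between excess one and excess two has analogues in dynamics. Boshernitzan and Kornfeld [6] showed that interval translation maps of rank two are of finite type, while those of rank three need not be. Volk [21] studied piecewise translations of $\mathbb R^n$ with $n+1$ branches. Katznelson [11] constructed nowhere dense orbits generated by two independent rotations of the circle, and our counterexample is in that spirit. We do not use these three results in the proofs.

## 2 Notation

1. We write $\mathbb N=\{0,1,\dots\}$, and $\mathbb R^q_+$ for the vectors with positive entries. Components carry superscripts, the $e_i$ are the unit vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm.
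2. A matrix is identified with the set of its columns. The columns *generate* a cone if it is the set of their nonnegative combinations. They *positively span* $\mathbb R^n$ if they generate it.
3. The closure of $S$ is $\overline S$. A set is *discrete* if each of its points is isolated in it; it need not be closed. A set is *locally finite* if it meets every bounded set in finitely many points.
4. An accumulation point of a sequence is the limit of a subsequence.
5. The tangent cone to $\mathbf X$ at $x$ is $\mathbf T_{\mathbf X}(x)$. Clarke's directional derivative is
$$\mathrm d^0f(x;d)\triangleq\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.$$

## 3 Minimization Problem

We consider
$$\min_{x\in\mathbf X}f(x),\qquad \mathbf X\triangleq\{x\in\mathbb R^n\mid Qx\le\beta\}\neq\emptyset,\tag{1}$$
where $Q\in\mathbb R^{n_c\times n}$ and $\beta\in\mathbb R^{n_c}$ are arbitrary. The algorithm has access only to approximations $f_\epsilon:\mathbb R^n\to\mathbb R$, indexed by $\epsilon\in\mathbb R^q_+$. We keep the error model of [16].

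**Assumption 3.1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous. There is a positive function $\varphi$, with $\varphi(\epsilon)\to0$ as $\epsilon\to0$, such that every bounded $S\subset\mathbf X$ admits $\epsilon_S\in\mathbb R^q_+$ and $K_S<\infty$ with*
$$|f_\epsilon(x)-f(x)|\le K_S\,\varphi(\epsilon)\qquad\text{for all }x\in S,\ \epsilon\le\epsilon_S .\tag{2}$$

We fix an o-minimal expansion of the real field [8, 9]. A set or function is *tame* if it is definable in this structure, with real parameters. The reader may take $\mathbb R_{\mathrm{an},\exp}$, which contains the semialgebraic functions, $\exp$, $\log$, and the restrictions of real analytic functions to compact boxes. A function is *quasi-convex* if its sublevel sets are convex.

**Definition 3.2 (Branches)** *Let $\mathcal C$ be a class of real functions on $\mathbb R^n$. A function $g$ is* piecewise in $\mathcal C$ *if, for every bounded set $S$, there are finitely many* branches *$g_1,\dots,g_J\in\mathcal C$ such that*
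$$g(x)\in\{g_1(x),\dots,g_J(x)\}\qquad\text{for all }x\in S .\tag{3}$$

**Remark 3.3** The rule that selects the branch is arbitrary. For example, suppose that a solver performs at most $J$ iterations for $x\in S$, and that its $i$-th iterate gives the cost $g_i(x)$. Then (3) holds whatever the stopping test is. If each $g_i$ is computed by finitely many arithmetic operations, comparisons, exponentials and logarithms, then the branches are tame in $\mathbb R_{\mathrm{an},\exp}$. □

Tame sets are closed under Boolean operations and closure. They have a dimension, and the dimension of a finite union is the largest dimension of its members. We shall use two further results.

**(T1)** [8, Chapter 4, Theorem 1.8]. If $A$ is tame and nonempty, then $\dim(\overline A\setminus A)<\dim A$.

**(T2)** [15]. If $A\subset\mathbb R^a\times\mathbb R^N$ is tame, $\{z_t\}_{t\in\mathbb N}\subset\mathbb R^a$, and $\mathcal U$ is an ultrafilter on $\mathbb N$, then the set
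$$\big\{y\in\mathbb R^N \mid \{t\mid(z_t,y)\in A\}\in\mathcal U\big\}$$
is tame.

Indeed, the Marker–Steinhorn theorem says that a set definable with parameters in an elementary extension has a tame trace on $\mathbb R^N$. Statement (T2) is this theorem applied to the ultrapower given by $\mathcal U$.

## 4 Generalized Pattern Search Algorithms

### 4.1 Geometric Aspects of the Algorithms

We replace the mesh of [16] by a set of permitted displacements.

**Definition 4.1 (Move Set, Excess)** *A* move set *is a locally finite set $V\subset\mathbb R^n$. If $V$ is finite, its* rational rank *is $\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}V$, and its* excess *is*
$$\operatorname{ex}(V)\triangleq\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}V-\dim_{\mathbb R}\operatorname{span}_{\mathbb R}V .\tag{4}$$
*The excess of an infinite move set is the supremum of the excesses of its finite subsets.*

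A new vector that raises the real dimension also raises the rational rank. Hence $\operatorname{ex}(V')\le\operatorname{ex}(V)$ whenever $V'\subset V$. A finite set has excess zero exactly when it generates a discrete additive group. When the excess is positive, a bounded region can contain infinitely many points reachable by the moves.

**Example 4.2** If $\widehat D\in\mathbb Q^{n\times p}$, then $\Delta\widehat D\,\mathbb Z^p$ is a move set of excess zero. If $\widehat D$ is a real matrix with $n+1$ columns that positively span $\mathbb R^n$, then $\{\Delta\widehat Dm\mid m\in\mathbb Z^{n+1},\ \|m\|_\infty\le M\}$ is a move set of excess at most one, for every $M$. □

**Example 4.3** Consider the quadrilateral
$$\mathbf X=\{x\in\mathbb R^2\mid x^1\ge0,\ x^2\ge0,\ x^1+x^2\le3,\ \sqrt2\,x^1+x^2\le4\}.$$
Its edges have the directions $e_1$, $e_2$, $(1,-1)$ and $(1,-\sqrt2)$. In a lattice that contains nonzero multiples of $e_1$ and $e_2$, any two finite nonzero slopes have a rational ratio. Thus no lattice contains all four edge directions, and no linear change of variables brings this problem within the scope of [14, 16].

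On the other hand, these four vectors and their negatives contain generators of every tangent cone of $\mathbf X$. They have rational rank three, and hence excess one. □

### 4.2 A Model Adaptive Precision GPS Algorithm

Iterations are indexed by $k$ and stages by $j$.

**Algorithm 4.4 (Model GPS Algorithm)**

**Data:** A point $x_0\in\mathbf X$. Step sizes $\Delta_j>0$ and precision parameters $\epsilon_j\in\mathbb R^q_+$, possibly chosen during the run, such that
$$\Delta_j\to0,\qquad\epsilon_j\to0,\qquad\varphi(\epsilon_j)/\Delta_j\to0\qquad(j\to\infty).\tag{5}$$

**Step 0:** Set $k=j=0$ and choose a move set $V_0$.

**Step 1 (Global Search):** Evaluate $f_{\epsilon_j}$ on a finite, possibly empty, subset of $(x_k+V_j)\cap\mathbf X$. If a value below $f_{\epsilon_j}(x_k)$ is found, go to Step 3.

**Step 2 (Local Search):** Choose a real matrix $D_k$ with $\Delta_jD_k\subset V_j$. Evaluate $f_{\epsilon_j}$ on $(x_k+\Delta_jD_k)\cap\mathbf X$, in any order. The search may stop early only after it has found a value below $f_{\epsilon_j}(x_k)$.

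**Step 3 (Parameter Update):** If some evaluated point $x'$ has $f_{\epsilon_j}(x')<f_{\epsilon_j}(x_k)$, let $x_{k+1}$ be any such point. Otherwise end the stage: set $x_{k+1}=x_k$ and $k_j=k$, increase $j$ by one, and choose a move set $V_j$.

**Step 4:** Increase $k$ by one and return to Step 1.

**Assumption 4.5 (Bounded Iterates)** *The sequence $\{x_k\}$ is bounded.*

**Assumption 4.6 (Admissible Stages)** *For each stage $j$, at least one of the following holds.*

- **(a)** $\operatorname{ex}(V_j)=0$.
- **(b)** $\operatorname{ex}(V_j)\le1$, *and $f_{\epsilon_j}$ is piecewise lower semicontinuous.*
- **(c)** *$f_{\epsilon_j}$ is piecewise in the class of functions that are tame or quasi-convex.*

**Remark 4.7**

1. The model algorithm of [16] is the case $V_j=\Delta_j\widehat D\,\mathbb Z^p$ with $\widehat D$ rational. It satisfies (a).
2. Assumption 4.5 is the usual one [3]. It holds if $\mathbf X$ is bounded, and it is the purpose for which [16] imposes a condition on level sets.
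3. For any real $\theta>1$, the set $\{\theta^a\Delta_jd\mid a\in\mathbb N,\ d\in\widehat D\}$ is a move set. Under (c), the search may therefore also lengthen its steps by an irrational factor.
4. Local finiteness cannot be dropped. Let $f_\epsilon(x)=f(x)=x^2$ and $x_0=2$, and allow all moves in the dense set $\mathbb N-\sqrt2\,\mathbb N$. The global search can then produce a sequence that decreases to $1$ without ever ending the first stage. □

### 4.3 An Extension of the Regular Simplex Algorithm

The following method, for $\mathbf X=\mathbb R^n$, is a monotone variant of that of Spendley, Hext and Himsworth [18]. Its pattern turns at every successful iteration.

**Algorithm 4.8 (Regular Simplex Algorithm)**

**Data:** Sequences satisfying (5), and a regular simplex with vertices $v_0,\dots,v_n$ and edge length $\Delta_0$. Set $j=0$.

**Step 1:** For $i=0,\dots,n$, let $r_i=\frac2n\sum_{l\ne i}v_l-v_i$. If $f_{\epsilon_j}(r_i)<f_{\epsilon_j}(v_i)$ for some $i$, replace one such $v_i$ by $r_i$ and repeat Step 1.

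**Step 2:** End the stage. Let $\xi_j$ be the barycenter of the simplex. Rescale the simplex about its best vertex to edge length $\Delta_{j+1}$, increase $j$ by one, and return to Step 1.

For $n\ge3$ the dihedral angle $\arccos(1/n)$ is an irrational multiple of $\pi$, so the reachable vertices lie on no lattice. Convergence of related methods has been obtained by strengthening the descent test, as in [20]. We shall show that piecewise tame approximations make this unnecessary.

## 5 Convergence Results

### 5.1 Termination of the Stages

To treat both algorithms together, let $H$ be either the additive group $\mathbb R^n$ or the group of Euclidean motions $x\mapsto Ux+z$, with $U$ orthogonal. The latter is a closed semialgebraic subset of $\mathbb R^{n\times n}\times\mathbb R^n$. We write the group law multiplicatively, except when we are dealing only with $H=\mathbb R^n$.

**Definition 5.1 (Descending Walk)** *Let $V\subset H$ be finite. A* walk *with moves in $V$ is a finite or infinite sequence $\{h_k\}\subset H$ with $h_k^{-1}h_{k+1}\in V$ for all $k$. It is* descending *for $g$ if $g(h_{k+1})<g(h_k)$ for all $k$.*

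The points of a descending walk are distinct. We begin with move sets of small excess.

**Lemma 5.2 (Excess at Most One)** *Let $V\subset\mathbb R^n$ be finite and let $g:\mathbb R^n\to\mathbb R$. Suppose that $\operatorname{ex}(V)=0$, or that $\operatorname{ex}(V)=1$ and $g$ is piecewise lower semicontinuous. Then no infinite bounded walk with moves in $V$ is descending for $g$.*

**Proof.** Suppose that $\{x_k\}$ is such a walk. After a translation, $x_0=0$ and $\|x_k\|\le R$. The walk lies in the group $G$ generated by $V$. If $\operatorname{ex}(V)=0$, then $G$ is locally finite, which is impossible. So let $\operatorname{ex}(V)=1$.

The group $G$ is free abelian. Any $\mathbb Z$-basis of it consists of linearly independent vectors, which generate a lattice $\Lambda$, together with one further vector $\alpha$. Each $\xi\in G$ is uniquely of the form $\lambda+\tau(\xi)\alpha$ with $\lambda\in\Lambda$ and $\tau(\xi)\in\mathbb Z$, and $\tau$ is a homomorphism. Because $\Lambda$ is a lattice,
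$$\{\xi\in G\mid\|\xi\|\le a,\ |\tau(\xi)|\le b\}\ \text{ is finite for all }a,b.\tag{6}$$

The $x_k$ are distinct, so (6) gives $|\tau(x_k)|\to\infty$. The increments of $\tau(x_k)$ are bounded by $b\triangleq\max_{v\in V}|\tau(v)|$. Replacing $\alpha$ by $-\alpha$ if necessary, we may thus assume that $\tau(x_k)\to+\infty$. Every nonnegative integer is then within $b$ of some $\tau(x_k)$.

Define
$$M\triangleq\{\xi\in G\mid\|\xi\|<1,\ \tau(\xi)\ge0\},\qquad C\triangleq\{\xi\in G\mid\|\xi\|\le R+1,\ |\tau(\xi)|\le b\}.$$
The set $C$ is finite by (6), and every point of $M$ has the form $x_k+c$ with $c\in C$.

The set $M$ contains $0$ and has no isolated point. Indeed, differences of points of the walk give nonzero elements $s\in G$ of arbitrarily small norm. After a change of sign, $\tau(s)\ge0$. Hence $\xi+s\in M$ for $\xi\in M$ and $s$ small enough.

Now let $g_1,\dots,g_J$ be lower semicontinuous branches of $g$ on the range of the walk, and put $Z_i\triangleq\{x_k\mid g(x_k)=g_i(x_k)\}$. Each $Z_i$ is discrete. To see this, fix $x_k\in Z_i$. At all but finitely many points of $Z_i$ we have $g_i\le g(x_{k+1})<g_i(x_k)$. By lower semicontinuity, these points cannot accumulate at $x_k$. Thus $M$ is covered by the finitely many discrete sets $Z_i+c$, $c\in C$.

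However, a nonempty set $M$ without isolated points cannot be covered by finitely many discrete sets. We argue by induction on their number. If the first set misses $M$, discard it. Otherwise, take a point $\xi\in M$ in that set and an open ball $B$ around $\xi$ containing no other point of that set. Then $(M\cap B)\setminus\{\xi\}$ is nonempty, has no isolated point, and is covered by the remaining sets. This contradiction completes the proof. □

For larger excess, a walk need not return arbitrarily close to any of its own points. We recover recurrence by passing to a limit of its pieces.

**Lemma 5.3 (Recurrent Limit)** *Let $V\subset H$ be finite, let $S\subset H$ be bounded, and let $g,g_1,\dots,g_J:H\to\mathbb R$ satisfy (3) on $S$. Suppose that $S$ contains arbitrarily long descending walks for $g$ with moves in $V$. Then there are an index $i$, a set $I\subset\mathbb Z$ containing $0$, and points $y_m\in H$, $m\in I$, such that every finite $B\subset I$ has the following properties.*

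1. *There is $z\in H$ such that $m\mapsto g_i(zy_m)$ is strictly decreasing on $B$.*
2. *For every neighborhood $\mathcal O$ of the identity, there are integers $l$ of either sign and of arbitrarily large modulus such that $B+l\subset I$ and, for some $s\in\mathcal O$,*
$$y_{m+l}=s\,y_m\qquad\text{for all }m\in B.$$

**Proof.** Give $(\overline S\times\{1,\dots,J\})^{\mathbb Z}$ the product topology, in which it is compact and metrizable. Let $Y$ consist of the sequences $(y_m,i_m)_{m\in\mathbb Z}$ with the following two properties:

- $y_m^{-1}y_{m+1}\in V$ for all $m$;
- for each finite interval of integers, there is $z\in H$ such that $m\mapsto g_{i_m}(zy_m)$ is strictly decreasing on that interval.

Since $z$ is free, the second condition on a given interval depends only on the moves $y_m^{-1}y_{m+1}$ and the labels $i_m$ in that interval. These take finitely many values, so $Y$ is closed.

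The set $Y$ is also nonempty. Take descending walks indexed by $-t,\dots,t$, label each point by a branch that agrees with $g$ there, and extend the sequences arbitrarily to $\mathbb Z$. Let $t\to\infty$ along a convergent subsequence. On every fixed interval the moves and labels are eventually constant, so the limit belongs to $Y$.

The shift $\sigma$ and its inverse map $Y$ into itself. By Zorn's lemma, $Y$ contains a minimal nonempty closed invariant set $Y_0$. Fix $\omega=(y_m,i_m)_m\in Y_0$. The accumulation points of $\sigma^l\omega$ as $l\to+\infty$ form a nonempty closed invariant subset of $Y_0$, and hence all of $Y_0$. In particular $\omega$ is one of them. The same holds as $l\to-\infty$.

Put $i\triangleq i_0$ and $I\triangleq\{m\mid i_m=i\}$. Property 1 follows from the definition of $Y$. If $\sigma^l\omega$ is close enough to $\omega$, the two sequences have the same moves and labels on an interval containing $B\cup\{0\}$. Then $B+l\subset I$, and $y_{m+l}=sy_m$ on $B$ with $s=y_ly_0^{-1}$ close to the identity. This proves property 2. □

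**Lemma 5.4 (Tame and Quasi-convex Branches)** *Let $V$, $S$, $g$ and $g_1,\dots,g_J$ be as in the first sentence of Lemma 5.3. Suppose that every branch is tame, or that $H=\mathbb R^n$ and every branch is tame or quasi-convex. Then the descending walks for $g$ in $S$, with moves in $V$, have bounded length.*

**Proof.** Otherwise, Lemma 5.3 provides $i$, $I$ and $\{y_m\}$. We derive a contradiction for each type of branch.

*Suppose that $g_i$ is tame.* For $t\in\mathbb N$, let $z_t$ be given by property 1 for $B=I\cap[-t,t]$, and put
$$F_t\triangleq\{y\in H\mid g_i(z_ty)<g_i(z_ty_0)\}.$$
The $F_t$ are fibers of one tame set. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. By (T2), the set $F$ of all $y$ with $\{t\mid y\in F_t\}\in\mathcal U$ is tame. For $m\in I$ and $t\ge|m|$, we have $y_m\in F_t$ exactly when $m>0$. Hence
$$y_m\in F\iff m>0\qquad(m\in I).\tag{7}$$

Define tame sets by
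$$A_0\triangleq H,\qquad A_{\nu+1}\triangleq\overline{A_\nu\cap F}\ \cap\ \overline{A_\nu\setminus F}.$$
By property 2, each $y_m$ is a limit of points $y_{m'}$ with $m'>0$, and also a limit of points $y_{m'}$ with $m'<0$. By (7) and induction, every $A_\nu$ therefore contains all the $y_m$. In particular, $A_\nu\cap F$ and $A_\nu\setminus F$ are nonempty.

A point of $A_{\nu+1}$ that lies in $F$ belongs to the closure of $A_\nu\setminus F$ but not to that set. A point of $A_{\nu+1}$ outside $F$ belongs to the closure of $A_\nu\cap F$ but not to that set. By (T1), $\dim A_{\nu+1}<\dim A_\nu$ for every $\nu$. This is impossible for nonempty sets.

*Suppose that $H=\mathbb R^n$ and $g_i$ is quasi-convex.* Start with $B_1=\{0\}$. Assume that we have a finite set $B_\nu\subset I$ and linearly independent vectors $s_1,\dots,s_{\nu-1}$ such that
$$\{y_m\mid m\in B_\nu\}=\Big\{y_0+\sum_{a<\nu}\delta_as_a\ \Big|\ \delta_a\in\{0,1\}\Big\}.\tag{8}$$
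Choose $\eta>0$ so small that every combination of $s_1,\dots,s_{\nu-1}$ of norm less than $\eta$ has its coefficients in $[-1,1]$. Property 2 gives $l$ and $s_\nu$ with
$$B_\nu+l\subset I,\qquad\min(B_\nu+l)>\max B_\nu,\qquad\|s_\nu\|<\eta,$$
and $y_{m+l}=y_m+s_\nu$ on $B_\nu$. If $s_\nu$ is independent of the earlier vectors, continue with $B_{\nu+1}=B_\nu\cup(B_\nu+l)$.

For some $\nu\le n+1$ we must therefore have $s_\nu=\sum_{a<\nu}\lambda_as_a$ with $|\lambda_a|\le1$. Choose $m\in B_\nu$ with $y_m=y_0+\sum_{\lambda_a>0}s_a$. Then
$$y_m-s_\nu=y_0+\sum_{a<\nu}\mu_as_a\qquad\text{with all }\mu_a\in[0,1].$$
This point lies in the convex hull of the set (8). Hence $y_m$ lies in the convex hull of $\{y_{m'}\mid m'\in B_\nu+l\}$.

Take $z$ from property 1 for $B_\nu\cup(B_\nu+l)$. Quasi-convexity gives
$$g_i(z+y_m)\le\max_{m'\in B_\nu+l}g_i(z+y_{m'})<g_i(z+y_m),$$
which is a contradiction. □

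The next proposition replaces the lattice argument of [16, Proposition 5.3].

**Proposition 5.5** *Under Assumptions 4.5 and 4.6, every stage of Algorithm 4.4 ends after finitely many iterations.*

**Proof.** The iterates of a stage $j$ that does not end form an infinite bounded walk, which is descending for $f_{\epsilon_j}$. Its moves are bounded, so they lie in a finite set $V\subset V_j$, and $\operatorname{ex}(V)\le\operatorname{ex}(V_j)$. This contradicts Lemma 5.2 in cases (a) and (b), and Lemma 5.4 in case (c). □

### 5.2 Unconstrained Minimization

The following definition and theorem apply to every $\mathbf X$.

**Definition 5.6 (Refining Subsequence and Directions)** *The* refining subsequence *consists of the points $\xi_j\triangleq x_{k_j}$. Let $x^*$ be one of its accumulation points. A vector $d$ is a* refining direction *at $x^*$ if, along some infinite set of stages, $\xi_j\to x^*$ and there are $d_j\in D_{k_j}$ with $\xi_j+\Delta_jd_j\in\mathbf X$ and $d_j\to d$.*

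**Theorem 5.7** *Suppose that Assumptions 3.1, 4.5 and 4.6 hold. Then the refining subsequence of Algorithm 4.4 is infinite and has an accumulation point. At every such point $x^*$, and for every refining direction $d$ at $x^*$,*
$$\mathrm d^0f(x^*;d)\ge0 .\tag{9}$$

**Proof.** The first claim follows from Proposition 5.5 and boundedness.

For the second, let $L$ be a Lipschitz constant of $f$ near $x^*$, and let $K$ be the constant in (2) for a bounded neighborhood of $x^*$ in $\mathbf X$. Iteration $k_j$ is unsuccessful, so $f_{\epsilon_j}(\xi_j+\Delta_jd_j)\ge f_{\epsilon_j}(\xi_j)$. For large $j$ in the set of Definition 5.6,
$$\frac{f(\xi_j+\Delta_jd)-f(\xi_j)}{\Delta_j}\ \ge\ -2K\,\frac{\varphi(\epsilon_j)}{\Delta_j}-L\|d-d_j\| .$$
The right side tends to zero by (5), and (9) follows. □

**Theorem 5.8 (Convergence to a Stationary Point)** *Suppose in addition that $\mathbf X=\mathbb R^n$ and that $f$ is continuously differentiable. Suppose that the columns of the matrices $D_{k_j}$ are uniformly bounded and that, for some $\kappa>0$,*
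$$\max_{d\in D_{k_j}}\langle d,h\rangle\ge\kappa\|h\|\qquad\text{for all }h\in\mathbb R^n\text{ and all }j .\tag{10}$$
*Then $\nabla f(x^*)=0$ at every accumulation point $x^*$ of the refining subsequence.*

**Proof.** Apply (10) with $h=-\nabla f(x^*)$, along stages for which $\xi_j\to x^*$. A convergent subsequence of the maximizing columns yields a refining direction $d$ with $\langle\nabla f(x^*),d\rangle\le-\kappa\|\nabla f(x^*)\|$. The left side equals $\mathrm d^0f(x^*;d)$, which is nonnegative by Theorem 5.7. □

The conditions on $D_{k_j}$ hold whenever these matrices are positively spanning submatrices of a fixed real matrix.

**Theorem 5.9 (Regular Simplex Algorithm)** *Suppose that Assumption 3.1 holds with $\mathbf X=\mathbb R^n$, that $f$ is continuously differentiable, and that every $f_{\epsilon_j}$ is piecewise tame. If the simplices of Algorithm 4.8 remain in a bounded set, then every stage ends, and $\nabla f(x^*)=0$ at every accumulation point $x^*$ of $\{\xi_j\}$.*

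**Proof.** Fix a stage $j$, and let $w_0,\dots,w_n$ be the vertices with which it starts. Let $a_i$ be the mirror reflection in the facet of this simplex opposite $w_i$. Suppose that the current vertices are $v_l=h(w_l)$ for a motion $h$. Replacing $v_i$ by $r_i$ then replaces $h$ by $ha_i$, because the altitude from a vertex of a regular simplex meets the opposite facet at its barycenter.

The stage is thus a bounded walk in the group of motions, with moves $a_0,\dots,a_n$. It is descending for
$$g(h)\triangleq\sum_{l=0}^nf_{\epsilon_j}(h(w_l)).$$
Let $g_1,\dots,g_J$ be tame branches of $f_{\epsilon_j}$ on a bounded set containing all the vertices. Along the walk, $g$ selects among the finitely many tame functions $h\mapsto\sum_lg_{i_l}(h(w_l))$. By Lemma 5.4, the stage ends.

At the end of stage $j$, (2) gives $f(r_i)-f(v_i)\ge-2K\varphi(\epsilon_j)$ for all $i$, with a fixed $K$ once $j$ is large. The vectors
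$$\frac{r_i-v_i}{\Delta_j}=\frac{2(n+1)}{n}\,\frac{\xi_j-v_i}{\Delta_j},\qquad i=0,\dots,n,$$
form a regular simplex of fixed size centered at the origin. Pass to a subsequence along which $\xi_j\to x^*$ and these vectors converge to $d_0,\dots,d_n$. The mean value theorem and (5) give $\langle\nabla f(x^*),d_i\rangle\ge0$ for all $i$. The $d_i$ sum to zero and span $\mathbb R^n$, so $\nabla f(x^*)=0$. □

### 5.3 Linearly Constrained Minimization

We use the notion of conformity from [3, 16].

**Definition 5.10 (Conformity)** *The local search* conforms to $\mathbf X$ *if all the $D_k$ are submatrices of one real matrix $\widehat D$ and there is $\rho>0$ with the following property. For every sufficiently late local search, and every $y\in\mathbf X$ with $\|y-x_k\|<\rho$, the cone $\mathbf T_{\mathbf X}(y)$ is generated by the columns of $D_k$ that belong to it.*

A polyhedron has finitely many tangent cones, and each is finitely generated. Conformity can therefore always be achieved by collecting their generators in $\widehat D$ and taking $D_k=\widehat D$. Under Assumption 4.6(c), this choice needs no arithmetic condition at all.

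**Theorem 5.11 (Convergence to a Feasible Stationary Point)** *Consider problem (1), with a real constraint matrix. Suppose that Assumptions 3.1, 4.5 and 4.6 hold and that the local search of Algorithm 4.4 conforms to $\mathbf X$. Then the refining subsequence is infinite and has an accumulation point. At every such point $x^*$, there are generators $d$ of $\mathbf T_{\mathbf X}(x^*)$ that all satisfy $\mathrm d^0f(x^*;d)\ge0$. If $f$ is continuously differentiable, then*
$$\langle\nabla f(x^*),t\rangle\ge0\qquad\text{for all }t\in\mathbf T_{\mathbf X}(x^*).\tag{11}$$

**Proof.** The first claim is part of Theorem 5.7. Choose an infinite set of stages along which $\xi_j\to x^*$ and $D_{k_j}$ has a constant set of columns $D^*$. By conformity, $D^*\cap\mathbf T_{\mathbf X}(x^*)$ generates $\mathbf T_{\mathbf X}(x^*)$.

Let $d$ be one of these generators. A row of $Q$ that is active at $x^*$ has a nonpositive inner product with $d$. The remaining constraints hold strictly near $x^*$. Hence $\xi_j+\Delta_jd\in\mathbf X$ for large $j$, and $d$ is a refining direction.

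Theorem 5.7 gives $\mathrm d^0f(x^*;d)\ge0$. For continuously differentiable $f$, this reads $\langle\nabla f(x^*),d\rangle\ge0$. Taking nonnegative combinations yields (11). □

### 5.4 Sharpness of the Hypotheses

We now show that the bounds on the excess in Assumption 4.6 cannot be raised for any positive spanning set. The reason is that excess two leaves a plane in which a walk can steer around obstacles. We call a subset of $\mathbb R^2$ *$L$-separated* if any two of its points are more than $L$ apart in the maximum norm.

**Lemma 5.12 (Avoiding Sparse Obstacles)** *Given $C>0$ and $c\in(0,1]$, there are numbers $L_1,L_2,\dots>0$ with the following property. For any $L_\nu$-separated sets $O_\nu\subset\mathbb R^2$, there is a $c$-Lipschitz function $\psi:[0,\infty)\to\mathbb R$, with $\psi(0)=0$, such that*
$$|y-\psi(t)|\ge3C\qquad\text{whenever }\nu\ge1,\ (t,y)\in O_\nu\text{ and }t\ge L_\nu .\tag{12}$$

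**Proof.** Put
$$a_\nu=3^\nu C,\qquad\ell_\nu=2^{\nu+1}a_\nu/c,\qquad L_\nu=2\ell_\nu+4a_\nu .$$
Discard the points of $O_\nu$ with $t<L_\nu$. Fix $N$ and set $\psi_{N+1}=0$. We construct $\psi_N,\dots,\psi_1$ in this order, so that $\psi_\nu$ has Lipschitz constant at most $\sum_{i=\nu}^Nc2^{-i}\le c$.

Call $(t,y)\in O_\nu$ *close* if $|y-\psi_{\nu+1}(t)|<a_\nu$. If $(t,y)$ is close, and $(t',y')$ is another point of $O_\nu$ with $|t'-t|\le2\ell_\nu$, then
$$|y'-\psi_{\nu+1}(t')|\ge3a_\nu .\tag{13}$$
Otherwise we would have $|y'-y|<3a_\nu+2\ell_\nu+a_\nu=L_\nu$, contrary to separation. In particular, the abscissas of close points are more than $2\ell_\nu$ apart.

Obtain $\psi_\nu$ from $\psi_{\nu+1}$ by adding a piecewise linear tent of height $2a_\nu$ and half-width $\ell_\nu$, centered at each of these abscissas. The tents have disjoint supports, vanish at $0$, and have slope $c2^{-\nu}$.

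Every $(t,y)\in O_\nu$ now satisfies $|y-\psi_\nu(t)|\ge a_\nu$. For a close point this follows from the height of its tent. For any other point whose abscissa lies in the support of a tent, it follows from (13). For the remaining points, $\psi_\nu(t)=\psi_{\nu+1}(t)$.

Finally,
$$|\psi_1-\psi_\nu|\le\sum_{i<\nu}2a_i=a_\nu-3C .$$
Thus $\psi_1$ satisfies (12) for $\nu\le N$. Let $N\to\infty$ and take a locally uniform subsequential limit, using the Arzelà–Ascoli theorem. □

**Lemma 5.13** *Let the columns of $\widehat D\in\mathbb R^{n\times p}$ positively span $\mathbb R^n$, and let $G=\widehat D\,\mathbb Z^p$. If $\operatorname{ex}(\widehat D)\ge1$, there is an infinite bounded walk of distinct points that starts at $0$ and has its moves in $\widehat D$. If $\operatorname{ex}(\widehat D)\ge2$, the walk can be chosen to have no accumulation point in $G$.*

**Proof.** Let $W=\ker\widehat D$, and let $W_0$ be the real span of $W\cap\mathbb Z^p$. If $r$ is the rational rank of $\widehat D$, then $\dim W=p-n$ and $\dim W_0=p-r$. Hence $\dim W-\dim W_0=\operatorname{ex}(\widehat D)$.

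By positive spanning, the vectors of $W$ with positive entries form a nonempty open subset of $W$. Choose such a vector $u\notin W_0$. If the excess is at least two, also choose $w\in W$ so that $u$ and $w$ are independent modulo $W_0$. If the excess is one, put $w=0$. Fix $c\in(0,1]$ with $c|w^i|<u^i$ for all $i$.

For a $c$-Lipschitz function $\psi$ with $\psi(0)=0$, consider the curve
$$\gamma(t)=tu+\psi(t)w,\qquad t\ge0.$$
Each of its coordinates increases strictly from $0$ to infinity. Follow the integer parts of the coordinates, raising them one at a time when several jump together. This gives $m_k\in\mathbb Z^p$ and $t_k\to\infty$ such that
$$m_0=0,\qquad m_{k+1}-m_k\in\{e_1,\dots,e_p\},\qquad\|m_k-\gamma(t_k)\|_\infty\le1 .$$
Since $\widehat D\gamma(t)=0$, the points $z_k\triangleq\widehat Dm_k$ form a bounded walk with moves in $\widehat D$.

*Excess one.* Take $\psi=0$, and let $P$ be a linear functional that vanishes on $W_0$ and has $Pu=1$. Then $Pm_k\to\infty$, while $z_k=z_{k'}$ implies $Pm_k=Pm_{k'}$. So the walk visits each point only finitely often.

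*Excess at least two.* Let $P:\mathbb R^p\to\mathbb R^2$ be a linear map that vanishes on $W_0$ and has $Pu=(1,0)$ and $Pw=(0,1)$. Let $C$ be its operator norm for the maximum norms, and take the numbers $L_\nu$ from Lemma 5.12. Let $\Gamma$ be the set of $m\in\mathbb Z^p$ within maximum distance $1$ of the plane spanned by $u$ and $w$.

Suppose that $m,m'\in\Gamma$ and $\|P(m-m')\|_\infty\le L_\nu$. Then $m-m'$ lies in a bounded, and hence finite, subset of $\mathbb Z^p$ that depends only on $\nu$. There is consequently $\rho_\nu>0$ such that, for all these pairs, $\|\widehat D(m-m')\|<2\rho_\nu$ implies $\widehat D(m-m')=0$. In that case $m-m'\in W_0$, and so $Pm=Pm'$.

Enumerate $G=\{\zeta_1,\zeta_2,\dots\}$. By the preceding paragraph, the set
$$O_\nu\triangleq\{Pm\mid m\in\Gamma,\ \|\widehat Dm-\zeta_\nu\|<\rho_\nu\}$$
is $L_\nu$-separated. Use the function $\psi$ that Lemma 5.12 gives for these sets.

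Suppose that $\|z_k-\zeta_\nu\|<\rho_\nu$. Then $(t,y)\triangleq Pm_k$ belongs to $O_\nu$, and
$$|t-t_k|\le C,\qquad|y-\psi(t_k)|\le C.$$
If $t_k\ge L_\nu+C$, then $t\ge L_\nu$ and $|y-\psi(t)|\le2C$, contrary to (12). Hence each point of $G$ has a neighborhood that the walk visits only finitely often.

In both cases it remains to erase loops. Let $k(0)$ be the last index at which the walk equals $0$, and let $k(i+1)$ be the last index at which it equals $z_{k(i)+1}$. The subsequence $\{z_{k(i)}\}$ is a walk of distinct points with the required properties. □

**Theorem 5.14 (Failure of Refinement)** *Let $\mathbf X=\mathbb R^n$, and let the columns of $\widehat D$ positively span $\mathbb R^n$, with $\operatorname{ex}(\widehat D)\ge1$. Run Algorithm 4.4 with $x_0=0$, $\Delta_0=1$, $V_0=\widehat D$ and $D_k=\widehat D$. There are a strictly convex quadratic $f$ and a function $g$, with $g-f$ bounded and of compact support, for which the following holds.*

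*If $f_{\epsilon_0}=g$ and $f_\epsilon=f$ for $\epsilon\ne\epsilon_0$, then Assumptions 3.1 and 4.5 are satisfied, but no run ever ends its first stage, and no accumulation point of any run is stationary for $f$.*

*If $\operatorname{ex}(\widehat D)\ge2$, then $g$ can be chosen of class $C^\infty$.*

**Proof.** Let $\{z_k\}$ be the walk of Lemma 5.13, and let $Z$ be the closure of its range. Put $f(x)=\|x-a\|^2$ with $a\notin Z$. We shall construct $g$ so that
$$g(z_{k+1})<g(z_k),\qquad g(z_k+d)>g(z_k)\ \text{ if }d\in\widehat D\text{ and }z_k+d\text{ is not on the walk}.\tag{14}$$
Given (14), each $z_k$ has an improving trial point, and all its improving trial points are on the walk. Every run therefore stays on the walk and never ends its first stage. Its accumulation points lie in $Z$, where $\nabla f\ne0$. Assumption 3.1 holds because $f_\epsilon=f$ for all small $\epsilon$.

If no regularity is required, set $g(z_k)=1/(k+1)$. Set $g=2$ on the rest of a ball that contains all the points $z_k$ and $z_k+d$, and set $g=f$ outside that ball. Then (14) holds.

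Now let $\operatorname{ex}(\widehat D)\ge2$, so that the walk has no accumulation point in $G$. Then every $z_k$ is isolated in $Z$. Moreover, a point $z_k+d$ that is not on the walk lies in $G$, and hence outside $Z$.

Every closed set is the zero set of a nonnegative $C^\infty$ function. Using a cutoff, we can therefore choose a $C^\infty$ function $g_0\ge0$ that vanishes exactly on $Z$ and equals $f$ outside a large ball. Choose $C^\infty$ functions $b_k\ge0$ with $b_k(z_k)=1$, each supported in a ball of radius at most $1$ that meets $Z$ only at $z_k$. Finally, choose a strictly decreasing sequence $c_k>0$ such that
$$c_k\|b_k\|_{C^k}\le2^{-k},\qquad c_k<g_0(z_k+d)\ \text{ whenever }d\in\widehat D\text{ and }z_k+d\notin Z .$$
Then $g\triangleq g_0+\sum_kc_kb_k$ is of class $C^\infty$. Since $g\ge g_0$ and $g(z_k)=c_k$, it satisfies (14). □

Lemma 5.2 and Theorem 5.14 together give the following characterization.

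**Corollary 5.15** *For a real matrix $\widehat D$ whose columns positively span $\mathbb R^n$, the following are equivalent.*

1. *The rational rank of $\widehat D$ is at most $n+1$.*
2. *For every lower semicontinuous function with bounded sublevel sets, every descending walk with moves in $\widehat D$ is finite.*
3. *The same holds for every $C^\infty$ function with bounded sublevel sets.* □

Nonstationary limits can also occur when all evaluations are exact.

**Example 5.16** Let $g$ be the $C^\infty$ function of Theorem 5.14 for the one-dimensional matrix $[1,\sqrt2,-\sqrt3]$. For $n\ge2$, put
$$f_\epsilon(x)=f(x)=g(x^1)+\sum_{i=2}^n\big(x^i-\tfrac14\big)^2,\qquad\widehat D=[e_1,\sqrt2e_1,-\sqrt3e_1,\pm e_2,\dots,\pm e_n].$$
This matrix has excess two. Start from $x_0=0$ with $\Delta_0=1$ and $V_0=D_k=\widehat D$. The moves $\pm e_i$, $i\ge2$, always increase the cost, and some move along $e_1$ always decreases it. Every run is bounded and never reduces its step, and $\partial f/\partial x^2=-1/2$ at all its accumulation points. □

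## 6 Conclusion

We have extended the convergence theorem of Polak and Wetter to real search directions and real constraint matrices, keeping the simple decrease test. For bounded iterates and a fixed locally finite move set in each stage, no arithmetic condition is needed when the approximating functions are piecewise tame or quasi-convex. For piecewise lower semicontinuous approximations, the rational rank of a positive spanning set may be as large as $n+1$. For every set of larger rank, even a $C^\infty$ approximation can prevent refinement.

Our termination proofs are qualitative. Bounding the length of a stage in terms of the Diophantine properties of the moves remains to be done.
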